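# Rejection Sampling from the High-Dimensional Student's t Model with Acceptance Rate Tending to One for Typical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the posterior distribution of the location vector $\boldsymbol\mu$ and the scale matrix $\boldsymbol\Sigma$ in the $d$-dimensional Student's t model with $n$ observations, fixed and known degrees of freedom $\nu>0$, and the standard non-informative prior. The accept-reject sampler of Marchev and Hobert for this posterior deteriorates rapidly with the dimension. We construct one whose acceptance rate tends to one. Suppose that $n$ is sufficiently large and $(\log n)^C\le d\le\gamma_0n$, where $\gamma_0<1$ is fixed and $C$ is a large constant. For every data set that passes an explicit regularity check, the new sampler is exact, accepts with probability at least $1-5d^{-1/11}$, and uses $O(n^3)$ operations per trial. Samples from a t or normal distribution pass the check with probability tending to one. When $d$ is proportional to $n$, an independent exact draw therefore has the same order of cost as a single iteration of the Gibbs sampler.

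*Some key words and phrases:* Accept-reject, exact sampling, high dimension, Student's t model, supermartingale.

## 1 Introduction

Heavy tailed data $\boldsymbol y_1,\ldots,\boldsymbol y_n\in\mathbb R^d$ are often described by the Bayesian model

$$\boldsymbol y_i\mid\boldsymbol\mu,\boldsymbol\Sigma\overset{\text{iid}}{\sim}t_d(\nu,\boldsymbol\mu,\boldsymbol\Sigma),\qquad \pi(\boldsymbol\mu,\boldsymbol\Sigma)\propto|\boldsymbol\Sigma|^{-\frac{d+1}2},\tag{1}$$

where $\nu>0$ is known and the $t_d(\nu,\boldsymbol\mu,\boldsymbol\Sigma)$ density is proportional to

$$|\boldsymbol\Sigma|^{-\frac12}\left[1+\nu^{-1}(\boldsymbol y-\boldsymbol\mu)^\top\boldsymbol\Sigma^{-1}(\boldsymbol y-\boldsymbol\mu)\right]^{-\frac{\nu+d}2}.$$

Our aim is to obtain independent draws from the posterior of $(\boldsymbol\mu,\boldsymbol\Sigma)$. Under the normal model this takes one Wishart draw and one normal draw. Under (1) the posterior has no standard form. It is usually explored with a Markov chain, whose output is dependent and has the right distribution only in the limit.

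Most of the literature concerns such chains. Geweke (1993) proposed a Gibbs sampler, and Meng and van Dyk (1999) accelerated it. Convergence properties were studied by Marchev and Hobert (2004), Roy and Hobert (2010) and Hamura (2026), among others. Exact sampling was taken up by Marchev and Hobert (2008), who gave a rejection sampler for the latent weights of the model. They report seven or eight acceptances in ten million trials when $d=3$, and they regard decay with the dimension as a feature of all rejection samplers. Dimension-free acceptance rates are known for some targets that symmetry reduces to one dimension, such as the von Mises-Fisher distribution (Power, 2026). The posterior from (1) has no such symmetry.

In this paper we show that the decay can be avoided. Fix any $\nu>0$ and $\gamma_0<1$, let $n$ be sufficiently large, and let $d$ lie between a fixed power of $\log n$ and $\gamma_0n$. Under a checkable condition on the data, we give a rejection sampler that accepts with probability at least $1-5d^{-1/11}$ and costs $O(n^3)$ operations per trial (Theorem 1). On the same data, the candidate of Marchev and Hobert is accepted with probability at most $2(Cd^{-2/5})^{n-1}$, even with the best possible bound (Corollary 1). The condition holds with probability tending to one for t and normal samples, whether or not $\nu$ is correctly specified (Theorem 2). A Gibbs iteration takes order $nd^2$ operations with ordinary matrix arithmetic, so the two costs have the same order when $d$ is proportional to $n$. In that case the model has order $n^2$ parameters.

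The candidate is generated one coordinate at a time, guided by an upper bound on the integral over the remaining coordinates. This principle is known from Huber (2006). Related sequential or look-ahead proposals are used by Botev (2017), Guarniero, Johansen and Lee (2017) and Chan (2026). The work here lies in finding a bound that holds everywhere and loses only $o(1/n)$ per coordinate. We describe the sampler in Section 2 and prove this inequality in Section 3. Section 4 deals with random data.

## 2 Making Exact Draws One Weight at a Time

We assume that the data do not lie in an affine hyperplane, and put

$$k=d+1,\quad\gamma=\frac kn,\quad L=\log n,\quad a=\frac{\nu+d}2,\quad b=\frac{n-1}2,\quad c=na-bk=\frac{n(\nu-1)+k}2 .$$

The constant $c$ can be negative when $\nu<1$.

Introduce the usual latent weights $q_i\sim\Gamma(\nu/2,\nu/2)$, with $\boldsymbol y_i\mid q_i\sim\mathrm N_d(\boldsymbol\mu,\boldsymbol\Sigma/q_i)$. Write $q_\cdot=\sum q_i$, $p_i=q_i/q_\cdot$ and $\hat{\boldsymbol\mu}=\sum p_i\boldsymbol y_i$. Given $\boldsymbol q$ and the data, $\boldsymbol\Sigma^{-1}$ is Wishart with $n-1$ degrees of freedom and scale matrix $[\sum q_i(\boldsymbol y_i-\hat{\boldsymbol\mu})(\boldsymbol y_i-\hat{\boldsymbol\mu})^\top]^{-1}$, and $\boldsymbol\mu\mid\boldsymbol\Sigma\sim\mathrm N_d(\hat{\boldsymbol\mu},\boldsymbol\Sigma/q_\cdot)$. It is therefore enough to draw $\boldsymbol q$.

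As in Kent and Tyler (1991), let $\boldsymbol z_i=(1,\boldsymbol y_i^\top)^\top$ and $\boldsymbol S(\boldsymbol q)=\sum q_i\boldsymbol z_i\boldsymbol z_i^\top$. Equation (4) of Marchev and Hobert (2008) can then be written as

$$f(\boldsymbol q\mid\boldsymbol y)\propto\Big(\prod_{i=1}^nq_i^{a-1}\Big)|\boldsymbol S(\boldsymbol q)|^{-b}\,q_\cdot^{-c}\times q_\cdot^{n\nu/2}e^{-\nu q_\cdot/2}.\tag{2}$$

By homogeneity, $q_\cdot$ is $\Gamma(n\nu/2,\nu/2)$ and independent of $\boldsymbol p$. Only $\boldsymbol p$ is difficult.

Let $\boldsymbol P(\boldsymbol q)$ be the $n\times n$ projection matrix with entries

$$P_{ij}(\boldsymbol q)=\sqrt{q_iq_j}\;\boldsymbol z_i^\top\boldsymbol S(\boldsymbol q)^{-1}\boldsymbol z_j .$$

Its range contains $(\sqrt{p_1},\ldots,\sqrt{p_n})^\top$, so $P_{ii}(\boldsymbol q)\ge p_i$. Our sampler is centered at a weight vector of the following kind.

**Definition 1.** *Let $\hat{\boldsymbol q}\in\mathbb R^n_+$, and write $\hat p_i=\hat q_i/\hat q_\cdot$, $\boldsymbol P=\boldsymbol P(\hat{\boldsymbol q})$ and $\ell_i=P_{ii}$. We call $\hat{\boldsymbol q}$ a regular center if*

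*(R1) $|b\ell_i+c\hat p_i-a|\le1/n$ for all $i$;*

*(R2) $P_{ij}^2\le L^2\gamma/n$ for all $i\ne j$, and for each $i$ we have $P_{ij}^2\ge\gamma/(nL)$ for all but at most $n/10$ indices $j\neq i$;*

*(R3) $\hat p_i\le L^2/n$ for all $i$, and $\hat p_i\ge k^{-1/4}/n$ for all but at most $n/L^4$ indices $i$.*

These conditions can be checked in $O(n^2d)$ operations, and Section 4 explains how to find $\hat{\boldsymbol q}$. Fix a regular center, and put

$$h=b\gamma(1-\gamma),\qquad R=k^{1/10},\qquad t_0=R/\sqrt h,\qquad\eta=k^{-1/11}.$$

We work with $x_i=\log(q_i/\hat q_i)$. By (2), the density of $\boldsymbol x$ is proportional to $e^{-V(\boldsymbol x)}q_\cdot^{n\nu/2}e^{-\nu q_\cdot/2}$, where

$$V(\boldsymbol x)=b\log\frac{|\boldsymbol S(\boldsymbol q)|}{|\boldsymbol S(\hat{\boldsymbol q})|}+c\log\sum_i\hat p_ie^{x_i}-a\sum_ix_i,\qquad\frac{\partial V}{\partial x_i}=bP_{ii}(\boldsymbol q)+cp_i-a.\tag{3}$$

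Both $V$ and $\boldsymbol p$ are constant on each line $\boldsymbol x+\mathbb R\mathbf 1$. Hence the factor involving $q_\cdot$ may be replaced, without changing the law of $\boldsymbol p$, by any nonnegative function that has the same finite positive integral over all these lines.

To choose this function, let $\bar x_i$ be the point of $[-t_0,t_0]$ nearest to $x_i$, and define

$$\sigma_i(t)=\frac{e^t-1}{1+\ell_i(e^t-1)},\qquad\xi_i=\sqrt h\,\sigma_i(\bar x_i),\qquad\xi_\cdot=\sum_i\xi_i .$$

Note that $e^{-|t|}\le\sigma_i'(t)\le e^{|t|}$. Our unnormalized target is

$$\psi(\boldsymbol x)=e^{-V(\boldsymbol x)}\times e^{-\xi_\cdot^2/(2n)}\,\mathbb 1\{|\xi_\cdot|\le nR/10\}\times\frac{e^{-t_0}}n\sum_{i:|x_i|<t_0}\sigma_i'(x_i).\tag{4}$$

The last factor is at most one, and it is a constant multiple of the derivative of $\xi_\cdot$ in the direction $\mathbf 1$. When $t_0\le 1$, as it will be below, $\xi_\cdot$ increases through all of $[-nR/10,nR/10]$ along each line. So the line integrals of $\psi e^{V}$ are all equal, and a draw from $\psi$ yields an exact draw of $\boldsymbol p$.

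We next separate $\psi$ into a product and an interaction. Let $\boldsymbol P^\circ$ be $\boldsymbol P$ with its diagonal set to zero, $\delta_i=e^{\bar x_i}-1$, and $\boldsymbol D=\mathrm{diag}(\boldsymbol\xi)/\sqrt h$. The ratio of determinants in (3), evaluated at $\bar{\boldsymbol x}$, is

$$|\boldsymbol I+\mathrm{diag}(\boldsymbol\delta)\boldsymbol P|=|\boldsymbol I+\boldsymbol D\boldsymbol P^\circ|\prod_i(1+\ell_i\delta_i).$$

Consequently,

$$e^{-V(\bar{\boldsymbol x})-\xi_\cdot^2/(2n)}=e^{W(\boldsymbol\xi)}\prod_ie^{-v_i(\bar x_i)},\tag{5}$$

where, with $\chi(s)=\log(1+s)-s$,

$$\begin{aligned}v_i(t)&=b\log\{1+\ell_i(e^t-1)\}+c\hat p_i(e^t-1)-at,\\ W(\boldsymbol\xi)&=-b\log|\boldsymbol I+\boldsymbol D\boldsymbol P^\circ|-c\,\chi\Big(\sum_i\hat p_i\delta_i\Big)-\frac{\xi_\cdot^2}{2n}.\end{aligned}$$

The function $W$ is defined on the box $\mathcal X$ of possible values of $\boldsymbol\xi$. It vanishes at the origin, together with its gradient. Its Hessian will be seen to be close to the matrix $\boldsymbol J$ with entries

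$$J_{ij}=\frac bh(P^\circ_{ij})^2-\frac1n .$$

For $0\le j\le n$, let $\boldsymbol\xi^{(j)}=(\xi_1,\ldots,\xi_j,0,\ldots,0)^\top$. Let $\boldsymbol H_j$ be the principal submatrix of $\boldsymbol I-\boldsymbol J$ on the indices greater than $j$, and let $\nabla_{>j}$ be the gradient in those coordinates. Define

$$\boldsymbol g_j=\nabla_{>j}W(\boldsymbol\xi^{(j)}),\qquad\boldsymbol m_j=\boldsymbol H_j^{-1}\boldsymbol g_j,\qquad N_j=\|\boldsymbol m_j\|^2+\frac1n\big(\xi_1+\cdots+\xi_j+\mathbf 1^\top\boldsymbol m_j\big)^2,$$

$$U_j^\pm=W(\boldsymbol\xi^{(j)})+\frac12\boldsymbol g_j^\top\boldsymbol m_j\pm\Big(2-\frac jn\Big)\frac{N_j}R .\tag{6}$$

Terms involving empty vectors are zero, so $U_0^\pm=0$ and $U_n^-\le W\le U_n^+$. The vector $\boldsymbol m_j$ is a Gaussian prediction of the coordinates not yet drawn, and the second term of (6) accounts for integrating over them. The third term is a reserve that will pay for the errors of this approximation. For $j\ge1$ we also need the constants

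$$\boldsymbol w_j=(J_{ij})_{i>j},\qquad\alpha_j=J_{jj}+\boldsymbol w_j^\top\boldsymbol H_j^{-1}\boldsymbol w_j .$$

Place $n^2+1$ equally spaced grid points on $[-t_0,t_0]$, including the endpoints. Given $x_1,\ldots,x_{j-1}$, put

$$\phi_j(x_j)=\exp\Big\{\big[-v_j(\bar x_j)+U_j^+-U_{j-1}^+\big]-\sqrt h\,|x_j-\bar x_j|\Big\},\tag{7}$$

where, inside the square brackets only, $\bar x_j$ is rounded to the nearest grid point. Thus $\phi_j$ is a step function with two exponential tails, and it can be integrated and sampled directly. Let $Z_j^*$ be the integral of (7) with $U_j^+-U_{j-1}^+$ left out. The candidate density and the bound are

$$f_*(\boldsymbol x)=\prod_{j=1}^n\frac{\phi_j(x_j)}{\int\phi_j},\qquad B=e^{3\eta}\prod_{j=1}^nZ_j^*e^{\alpha_j/2}.$$

The sampler is as follows.

1. For $j=1,\ldots,n$, draw $x_j$ from the density proportional to $\phi_j$.
2. Draw $u\sim\mathrm U(0,1)$. If $uBf_*(\boldsymbol x)>\psi(\boldsymbol x)$, return to step 1.
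3. Draw $q_\cdot\sim\Gamma(n\nu/2,\nu/2)$ and set $q_i=q_\cdot\,\hat q_ie^{x_i}/\sum_l\hat q_le^{x_l}$. Then draw $\boldsymbol\Sigma$ and $\boldsymbol\mu$ given $\boldsymbol q$.

It remains to show that $\psi\le Bf_*$ everywhere and that $\int\psi$ is nearly $B$.

## 3 An Envelope Inequality

Throughout this section $\nu>0$ and $\gamma_0<1$ are fixed, $\hat{\boldsymbol q}$ is a regular center, $n$ is sufficiently large, and

$$L^{C_0}\le d\le\gamma_0n.\tag{8}$$

Constants in $O(\cdot)$ depend only on $\nu$ and $\gamma_0$. The notation $\tilde O(\cdot)$ allows an additional power of $L$ with an absolute exponent. Only finitely many such exponents occur. We choose the absolute constant $C_0$ so large that $L$, and every factor $\tilde O(1)$ below, is $o(k^{1/110})$. In particular, $\tilde O(1/R)=o(\eta)$.

Since $a=b\gamma+c/n$ and $c=O(n)$, conditions (R1) and (R3) give

$$c\hat p_i=\tilde O(1),\qquad\ell_i=\gamma+\tilde O(1/n).$$

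Also $h\asymp k=R^{10}\le n$ and $t_0\asymp R^{-4}$, while $\xi_i=\sqrt h\,\bar x_i\{1+O(t_0)\}$ and $|\xi_i|\le2R$.

We need four lemmas. The first reduces the problem to the cube $[-t_0,t_0]^n$. It does not require $V$ to be convex.

**Lemma 1.** *If $|\xi_\cdot|\le nR/10$, then*
$$V(\boldsymbol x)\ge V(\bar{\boldsymbol x})+\sqrt h\sum_i|x_i-\bar x_i|.$$

*Proof.* Move $\boldsymbol x$ to $\bar{\boldsymbol x}$ by lowering its largest coordinates together until none exceeds $t_0$, and then raising its smallest coordinates in the same way. The vector $\bar{\boldsymbol x}$ does not change along this path. So it suffices to prove that $\partial V/\partial x_i\ge\sqrt h$ when $x_i=\max_lx_l\ge t_0$, and that $\partial V/\partial x_i\le-\sqrt h$ when $x_i=\min_lx_l\le-t_0$.

Write $P_{il}=\boldsymbol u_i^\top\boldsymbol u_l$ with $\boldsymbol u_l\in\mathbb R^k$ and $\sum_l\boldsymbol u_l\boldsymbol u_l^\top=\boldsymbol I$. Then

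$$P_{ii}(\boldsymbol q)=\boldsymbol u_i^\top\boldsymbol A^{-1}\boldsymbol u_i,\qquad\boldsymbol A=\sum_le^{x_l-x_i}\boldsymbol u_l\boldsymbol u_l^\top,\qquad p_i=\frac{\hat p_i}{\sum_l\hat p_le^{x_l-x_i}}.\tag{9}$$

The average of the $\bar x_l$ is at most $t_0/8$ in absolute value. Hence, in either case, at least $n/4$ indices $l$ satisfy $|x_l-x_i|\ge t_0/2$. Let $\boldsymbol Q$ be the sum of $\boldsymbol u_l\boldsymbol u_l^\top$ over these indices. Then $\mathbf 0\le\boldsymbol Q\le\boldsymbol I$, and (R2) gives $\boldsymbol u_i^\top\boldsymbol Q\boldsymbol u_i\ge\gamma/(7L)$.

Put $\epsilon=1-e^{-t_0/2}\ge t_0/3$. At a maximum, $\boldsymbol A\le\boldsymbol I-\epsilon\boldsymbol Q$, so $\boldsymbol A^{-1}\ge\boldsymbol I+\epsilon\boldsymbol Q$. At a minimum, $\boldsymbol A\ge\boldsymbol I+(e^{t_0/2}-1)\boldsymbol Q$, so $\boldsymbol A^{-1}\le\boldsymbol I-\epsilon\boldsymbol Q$. Thus $bP_{ii}(\boldsymbol q)-b\ell_i$ has the required sign, and its size is at least $\sqrt h\,R/(21L)$.

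By (3) and (R1), we are done whenever $c(p_i-\hat p_i)$ has the same sign or is $O(\sqrt h)$. At a minimum, $p_i\le\hat p_i$, so this term is $\tilde O(1)$. At a maximum, $p_i\ge\hat p_i$, which settles the case $c\ge0$.

Consider finally a maximum with $c<0$. If $\sum_le^{x_l-x_i}>n/L^3$, then at least $n/(2L^3)$ terms of this sum exceed $1/(2L^3)$. By (R3) and (9), $p_i=\tilde O(k^{1/4}/n)$, and so $c(p_i-\hat p_i)=o(\sqrt h)$. Otherwise, the Cauchy-Schwarz inequality and (R2) give

$$P_{ii}(\boldsymbol q)\ge\frac{\ell_i^2}{\boldsymbol u_i^\top\boldsymbol A\boldsymbol u_i}\ge\frac{\ell_i^2}{\ell_i^2+\gamma/L}\ge\frac{\ell_i}{\ell_i+2/L}.$$

Since $p_i\le P_{ii}(\boldsymbol q)$ and $b+c=a+b\nu$, we obtain

$$\frac{\partial V}{\partial x_i}\ge(a+b\nu)P_{ii}(\boldsymbol q)-a\ge\frac{b\nu\ell_i-2a/L}{\ell_i+2/L}\ge\frac{\nu k}8\ge\sqrt h.\qquad\blacksquare$$

For the rest of this section, $E$ denotes expectation when the $x_j$ are independent with densities

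$$Z_j^{-1}\exp\{-v_j(\bar x_j)-\sqrt h\,|x_j-\bar x_j|\},$$

where $Z_j$ is the normalizing constant. We write $E_j$ for expectation over $x_j$ alone. The next lemma says that each $\xi_j$ is then nearly standard normal.

**Lemma 2.** *Let $\beta=\tilde O(1/n)$. For every real $\theta$,*

$$\log E\,e^{\theta\xi_j+\beta\xi_j^2}\le\frac{\theta^2}2+\beta+\tilde O(R^{-2})\Big(\theta^2+\frac1n\Big).$$

*If $|\theta|\le R/40$, then also*

$$\log E\big[e^{\theta\xi_j+\beta\xi_j^2}\,\mathbb 1\{|x_j|\le t_0/20\}\big]\ge\frac{\theta^2}2+\beta-\tilde O(R^{-2})\Big(\theta^2+\frac1n\Big).$$

*Proof.* We have

$$v_j'(t)=v_j'(0)+b\ell_j(1-\ell_j)\sigma_j(t)+c\hat p_j(e^t-1),\qquad|v_j'(0)|\le1/n.\tag{10}$$

Thus $v_j''=h\{1+O(t_0)\}$ on $[-t_0,t_0]$. The variable $\tau=\sqrt h\,\bar x_j$ therefore has, on $(-R,R)$, the standard normal density times $1+O(R^{-2})$. It also has atoms of mass $O(e^{-R^2/2})$ at $\pm R$. Moreover, $\xi_j=\tau+O(R^{-3})$.

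The mean of $\xi_j$ needs a sharper estimate. Integrating $v_j'e^{-v_j}$ leaves only boundary terms, so $Ev_j'(\bar x_j)=O(R\sqrt h\,e^{-R^2/2})=O(1/n)$. With $s=\sigma_j(\bar x_j)$, we have $\delta_j=s+\ell_js\delta_j$ and $E(s\delta_j)=O(1/k)$. Taking expectations in (10) gives

$$\{b\ell_j(1-\ell_j)+c\hat p_j\}Es=O(1/n)+\tilde O(\gamma/k)=\tilde O(1/n).$$

Hence $E\xi_j=\tilde O(n^{-1}k^{-1/2})$.

Let $K(\theta)=\log Ee^{\theta\xi_j}$, and let $E_\theta$ denote expectation under the corresponding exponential tilt. Our description of $\tau$ shows that

$$\begin{aligned}K''(\theta)&=1+O(R^{-2})&&\text{if }|\theta|\le1,\\K(\theta)&=\theta^2/2+O(R^{-2})&&\text{if }1\le|\theta|\le R/2,\\K(\theta)&\le\theta^2/2+O(1+|\theta|R^{-3})&&\text{if }|\theta|\ge R/2.\end{aligned}$$

Together with the estimate of $K'(0)=E\xi_j$, this gives $K(\theta)\le\theta^2/2+\tilde O(R^{-2})(\theta^2+1/n)$ for all $\theta$, and the matching lower bound for $|\theta|\le R/2$.

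Since $|\xi_j|\le2R$, the derivative of $E_\theta\xi_j^2$ in $\theta$ is $O(R^3)$. Therefore

$$\log E_\theta e^{\beta\xi_j^2}=\beta E_\theta\xi_j^2+O(\beta^2R^4)=\beta+\tilde O\Big(\frac{R^{-2}+R^3|\theta|}n\Big).$$

Here $R^3|\theta|/n\le R^{-2}(\theta^2+1/n)$, which proves the first claim. For $|\theta|\le R/40$, the tilted probability that $|\tau|>R/20$ is $O(e^{-R^2/3200})=O(n^{-2})$. As $e^{\beta\xi_j^2}=1+o(1)$ uniformly, the second claim follows. ∎

We now show that $W$ is close to quadratic when one coordinate is moved. Subscripts on $W$ denote partial derivatives, and $\boldsymbol e_j$ is the $j$th unit vector.

**Lemma 3.** *(a) $J_{ij}=\tilde O(1/n)$ and $\boldsymbol I-\boldsymbol J\ge\boldsymbol I/(2L)$.*

*(b) $\|\nabla W_j-\boldsymbol J\boldsymbol e_j\|=O(R^{-2}n^{-1/2})$ on $\mathcal X$.*

*(c) If $\xi_j=0$ and both $\boldsymbol\xi$ and $\boldsymbol\xi+t\boldsymbol e_j$ lie in $\mathcal X$, then*

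$$\begin{aligned}W(\boldsymbol\xi+t\boldsymbol e_j)&=W(\boldsymbol\xi)+tW_j(\boldsymbol\xi)+\tfrac12J_{jj}t^2+\tilde O(R^{-2})\big\{W_j(\boldsymbol\xi)^2+(\xi_\cdot/n)^2+1/n\big\},\\\nabla_{>j}W(\boldsymbol\xi+t\boldsymbol e_j)&=\nabla_{>j}W(\boldsymbol\xi)+t\boldsymbol w_j+t\boldsymbol\epsilon_1+\boldsymbol\epsilon_2(t),\end{aligned}$$

*where $\boldsymbol\epsilon_1$ does not depend on $t$, $\|\boldsymbol\epsilon_1\|=O(R^{-2}n^{-1/2})$, and $\|\boldsymbol\epsilon_2(t)\|=\tilde O(R^{-2}n^{-1})$.*

*Proof.* The bound on $J_{ij}$ follows from (R2) and $b/h=O(1/\gamma)$. Let $\boldsymbol\Delta$ be the graph Laplacian with edge weights $P_{ij}^2$. Since $\sum_{j\ne i}P_{ij}^2=\ell_i(1-\ell_i)$, the matrix $\boldsymbol I-\boldsymbol J$ differs from $(b/h)\boldsymbol\Delta+\mathbf 1\mathbf 1^\top/n$ by a diagonal matrix of norm $\tilde O(1/k)$.

The pairs with $P_{ij}^2<\gamma/(nL)$ form a graph of maximum degree at most $n/10$, whose unweighted Laplacian has norm at most $n/5$. The Laplacian of the complete graph is $n\boldsymbol I$ on $\mathbf 1^\perp$. Hence $\boldsymbol\Delta\ge4\gamma\boldsymbol I/(5L)$ on $\mathbf 1^\perp$, and (a) follows.

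Put $\boldsymbol G=\boldsymbol P^\circ(\boldsymbol I+\boldsymbol D\boldsymbol P^\circ)^{-1}$, which is symmetric, and $s_j=\xi_j/\sqrt h$. Then

$$\frac{\partial}{\partial s_j}\log|\boldsymbol I+\boldsymbol D\boldsymbol P^\circ|=G_{jj},\qquad\frac{\partial\boldsymbol G}{\partial s_j}=-\boldsymbol G\boldsymbol e_j\boldsymbol e_j^\top\boldsymbol G.$$

The first two derivatives of $\delta_j=s_j/(1-\ell_js_j)$ in $s_j$ are $O(1)$ and $O(\gamma)$. At the relevant arguments, $\chi'=O(t_0)$ and $\chi'',\chi'''=O(1)$. Using (R3), we find

$$\begin{aligned}W_j&=-bh^{-1/2}G_{jj}-\xi_\cdot/n+\tilde O(t_0k^{-1/2}),\\W_{ij}&=bh^{-1}G_{ij}^2-1/n+\tilde O(t_0/n),\\W_{ijj}&=-2bh^{-3/2}G_{ij}^2G_{jj}+\tilde O(n^{-2})\qquad(i\ne j).\end{aligned}\tag{11}$$

Now $\boldsymbol G-\boldsymbol P^\circ=-\boldsymbol P^\circ\{(\boldsymbol I+\boldsymbol D\boldsymbol P^\circ)^{-1}\boldsymbol D\}\boldsymbol P^\circ$. Here $\|\boldsymbol P^\circ\|\le1$, the middle factor has norm $O(t_0)$, and each column of $\boldsymbol P^\circ$ has norm $O(\sqrt\gamma)$. It follows that

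$$|G_{ij}-P^\circ_{ij}|=O(t_0\gamma)=O\big(R\sqrt{\gamma/n}\big),\qquad\|(\boldsymbol G-\boldsymbol P^\circ)\boldsymbol e_j\|=O(t_0\sqrt\gamma).$$

By (R2), $|G_{ij}+P^\circ_{ij}|=O(R\sqrt{\gamma/n})$ as well. The vector with entries $bh^{-1}\{G_{ij}^2-(P^\circ_{ij})^2\}$, $1\le i\le n$, therefore has norm $O(Rt_0n^{-1/2})$. This proves (b).

These bounds also give $h^{-1/2}|G_{jj}|=O(R/n)$. By (11), the vector $(W_{ijj})_{i>j}$ has norm $\tilde O(Rn^{-3/2})$. Taylor's theorem, with $|t|\le2R$ and $R^3n^{-1/2}\le R^{-2}$, yields the second expansion in (c).

Along the segment in (c), $G_{jj}$ changes to $G_{jj}/(1+s_jG_{jj})$, so it stays within a factor of two of its initial value. The first two lines of (11) then show that, on this segment,

$$|W_{jj}-J_{jj}|\le O(1/n)\{W_j(\boldsymbol\xi)^2+(\xi_\cdot/n)^2\}+\tilde O(t_0/n).$$

Multiplying by $t^2\le4R^2$ gives the first expansion. ∎

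The next lemma is the main step. Its upper bound holds for all values of the earlier coordinates, however unlikely they are.

**Lemma 4.** *For all $j$ and all $x_1,\ldots,x_{j-1}$,*

$$E_j\exp(U_j^+-U_{j-1}^+)\le\exp(\alpha_j/2+\eta/n).$$

*If $N_{j-1}\le R^{3/2}$, then also*

$$E_j\big[\exp(U_j^--U_{j-1}^-)\,\mathbb 1\{|x_j|\le t_0/20\}\big]\ge\exp(\alpha_j/2-\eta/n).$$

*Proof.* We treat both signs together, with $\lambda=\pm1/R$ and $\lambda_j=(2-j/n)\lambda$. Write $t=\xi_j$ and $\boldsymbol r=\boldsymbol H_j^{-1}\boldsymbol w_j$. By Lemma 3(a),

$$\|\boldsymbol H_j^{-1}\|\le2L,\qquad\|\boldsymbol w_j\|+\|\boldsymbol r\|=\tilde O(n^{-1/2}),\qquad\alpha_j=\tilde O(1/n).$$

Split off the first entries of $\boldsymbol g_{j-1}=(g,\boldsymbol g')$ and $\boldsymbol m_{j-1}=(\rho,\boldsymbol m')$. Let $\boldsymbol M$ be $\boldsymbol m'$ with the number $n^{-1/2}(\xi_1+\cdots+\xi_{j-1}+\mathbf 1^\top\boldsymbol m_{j-1})$ appended, so that $N_{j-1}=\rho^2+\|\boldsymbol M\|^2$. We measure errors by

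$$\mathcal E=\rho^2+\frac{1+\|\boldsymbol M\|^2}n .$$

The equation $\boldsymbol H_{j-1}\boldsymbol m_{j-1}=\boldsymbol g_{j-1}$ says that

$$g=(1-J_{jj})\rho-\boldsymbol w_j^\top\boldsymbol m',\qquad\boldsymbol H_j^{-1}\boldsymbol g'=\boldsymbol m'-\rho\boldsymbol r.$$

Consequently,

$$g+\boldsymbol r^\top\boldsymbol g'=(1-\alpha_j)\rho,\qquad\boldsymbol g_{j-1}^\top\boldsymbol m_{j-1}=\boldsymbol g'^\top\boldsymbol H_j^{-1}\boldsymbol g'+(1-\alpha_j)\rho^2.\tag{12}$$

Both $g$ and $(\xi_1+\cdots+\xi_{j-1})/n$ are $\tilde O(\sqrt{\mathcal E})$. Apply Lemma 3(c) at $\boldsymbol\xi^{(j-1)}$, and write $\boldsymbol\epsilon=t\boldsymbol\epsilon_1+\boldsymbol\epsilon_2(t)$. We get

$$W(\boldsymbol\xi^{(j)})-W(\boldsymbol\xi^{(j-1)})=gt+\tfrac12J_{jj}t^2+\tilde O(\mathcal E/R^2),$$

$$\boldsymbol g_j=\boldsymbol g'+t\boldsymbol w_j+\boldsymbol\epsilon,\qquad\boldsymbol m_j=\boldsymbol m'+(t-\rho)\boldsymbol r+\boldsymbol H_j^{-1}\boldsymbol\epsilon.$$

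In particular, $N_j=\|\boldsymbol M+(t-\rho)\tilde{\boldsymbol r}+\tilde{\boldsymbol\epsilon}\|^2$, where

$$\tilde{\boldsymbol r}=\big(\boldsymbol r,\;n^{-1/2}(1+\mathbf 1^\top\boldsymbol r)\big),\qquad\tilde{\boldsymbol\epsilon}=\big(\boldsymbol H_j^{-1}\boldsymbol\epsilon,\;n^{-1/2}\mathbf 1^\top\boldsymbol H_j^{-1}\boldsymbol\epsilon\big).$$

Here $\|\tilde{\boldsymbol r}\|=\tilde O(n^{-1/2})$, and $\tilde{\boldsymbol\epsilon}$ is the image of $\boldsymbol\epsilon$ under a linear map of norm $\tilde O(1)$.

Put $F=\lambda_{j-1}\rho^2+\lambda\|\boldsymbol M\|^2/n$. Substituting in (6) and using (12), we obtain

$$\begin{aligned}U_j^\pm-U_{j-1}^\pm={}&(1-\alpha_j)\big(\rho t-\tfrac12\rho^2\big)+\tfrac12\alpha_jt^2+\boldsymbol\epsilon^\top\{\boldsymbol m'+(t-\rho)\boldsymbol r\}+\tfrac12\boldsymbol\epsilon^\top\boldsymbol H_j^{-1}\boldsymbol\epsilon\\&+\lambda_j\big(N_j-\|\boldsymbol M\|^2\big)-F+\tilde O(\mathcal E/R^2).\end{aligned}$$

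The terms containing $\boldsymbol\epsilon_2(t)$ total at most $\tilde O(R^{-2}n^{-1})(1+\|\boldsymbol M\|+|\rho|)=\tilde O(\mathcal E/R^2)$. The other explicit terms form a quadratic polynomial in $t$. Put

$$\zeta=2\lambda_j\boldsymbol M^\top\tilde{\boldsymbol r}=\tilde O(\sqrt{\mathcal E}/R).$$

Collecting powers of $t$ gives, uniformly in $t$,

$$U_j^\pm-U_{j-1}^\pm=\theta t+\beta t^2-\tfrac12\rho^2-\zeta\rho-F+\tilde O(\mathcal E/R^2),$$

where $\theta$ and $\beta$ do not depend on $t$ and satisfy

$$\theta=\rho+\zeta+\tilde O(\sqrt{\mathcal E}/R^2),\qquad\beta=\frac{\alpha_j}2+\tilde O\Big(\frac1{Rn}\Big).$$

Notice that $\theta^2/2=\rho^2/2+\zeta\rho+\tilde O(\mathcal E/R^2)$. If $N_{j-1}\le R^{3/2}$, then also $|\theta|\le2R^{3/4}\le R/40$. By Lemma 2, the logarithm of the first expectation in the statement is at most, and that of the second is at least,

$$\frac{\alpha_j}2-F+\tilde O(\mathcal E/R^2)+\tilde O\Big(\frac1{Rn}\Big).$$

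Finally, $F$ has the sign of $\lambda$, and $|F|\ge(\mathcal E-1/n)/R$. It therefore absorbs the error $\tilde O(\mathcal E/R^2)$, apart from a term $\tilde O(R^{-2}n^{-1})$. Since $\tilde O(1/R)=o(\eta)$, both claims follow. ∎

We can now state the main result. In counting operations, we charge one unit for each arithmetic operation, elementary function evaluation or standard random variate.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For every $\nu>0$ and $\gamma_0<1$ there is an $n_0$ such that, if $n\ge n_0$, $(\log n)^{C_0}\le d\le\gamma_0n$, and $\hat{\boldsymbol q}$ is a regular center for the data, then*

$$\psi(\boldsymbol x)\le Bf_*(\boldsymbol x)\ \text{ for all }\boldsymbol x\in\mathbb R^n,\qquad\text{and}\qquad\int\psi\ge(1-5d^{-1/11})B.$$

*Thus the sampler of Section 2 returns an exact draw from the posterior of $(\boldsymbol\mu,\boldsymbol\Sigma)$, and each trial is accepted with probability at least $1-5d^{-1/11}$. A trial takes $O(n^3)$ operations.*

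*Proof.* We first bound the effect of rounding in (7). By Lemma 3(a) and (b), every row of the Hessian of $W$ has norm $\tilde O(n^{-1/2})$ on $\mathcal X$. As $\nabla W(\mathbf 0)=\mathbf 0$ and $\|\boldsymbol\xi\|\le2R\sqrt n$, each $W_i$ is $\tilde O(R)$. Hence $\|\boldsymbol g_j\|$ and $\sqrt{N_j}$ are $\tilde O(R\sqrt n)$. Differentiating (6) now gives $\partial U_j^+/\partial\xi_j=\tilde O(R)$.

Since also $v_j'=O(R\sqrt h)$ on $[-t_0,t_0]$, rounding changes $v_j$ and the exponent of (7) by $\tilde O(R^2/n^2)\le\eta/(2n)$. In particular, $|\log(Z_j^*/Z_j)|\le\eta/(2n)$.

By (4), (5), Lemma 1 and the inequality $W\le U_n^+$,

$$\psi(\boldsymbol x)\le e^{U_n^+}\prod_je^{-v_j(\bar x_j)-\sqrt h|x_j-\bar x_j|}\le e^{\eta/2}\prod_j\phi_j(x_j).$$

Lemma 4 gives $\int\phi_j\le Z_j^*\exp(\alpha_j/2+2\eta/n)$ for all values of the earlier coordinates. Therefore $\psi\le Bf_*$.

For the lower bound, define

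$$\begin{aligned}X_j&=\exp\Big(U_j^--\sum_{i\le j}\frac{\alpha_i}2+\frac{j\eta}n\Big)\,\mathbb 1\Big\{\max_{i\le j}|x_i|\le\frac{t_0}{20}\Big\},\\Y_j&=\exp\Big(U_j^+-\sum_{i\le j}\frac{\alpha_i}2-\frac{j\eta}n\Big),\end{aligned}$$

with $X_0=Y_0=1$. Let $T$ be the first $j$ for which $N_j>R^{3/2}$, or $n$ if there is none. By Lemma 4, $X_{j\wedge T}$ is a submartingale and $Y_j$ is a supermartingale under the product law.

On $\{T<n\}$ we have $U_T^+-U_T^-\ge2\sqrt R$, so $X_T\le e^{2\eta-2\sqrt R}Y_T$. Optional stopping gives

$$1\le EX_T\le EX_n+e^{2\eta-2\sqrt R}.$$

On the cube $\mathcal C=[-t_0/20,t_0/20]^n$, the indicator in (4) equals one and the last factor is at least $e^{-2t_0}$. Since $W\ge U_n^-$,

$$\int_{\mathcal C}\psi\ \ge\ e^{-2t_0-\eta}\big(1-e^{2\eta-2\sqrt R}\big)\prod_jZ_je^{\alpha_j/2}\ \ge\ (1-5\eta)B.\tag{13}$$

In the last step we used that $t_0$ and $e^{-2\sqrt R}$ are $o(\eta)$. The operation count is given in the appendix. ∎

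The same estimate shows that no improvement of the bound can rescue the gamma candidate in this setting.

**Corollary 1.** *Under the conditions of Theorem 1, every rejection sampler for $f(\boldsymbol q\mid\boldsymbol y)$ with iid $\Gamma(\nu/2,\nu/2)$ candidates has acceptance rate at most $2(Cd^{-2/5})^{n-1}$, where $C$ depends only on $\nu$ and $\gamma_0$.*

*Proof.* The acceptance rate is at most the candidate probability of any event divided by its posterior probability. Take the event that $|x_i-x_1|\le t_0$ for all $i$. It depends only on $\boldsymbol p$, and by (13) its posterior probability is at least $1/2$. Under the candidate, the $x_i$ are independent with uniformly bounded densities. So the candidate probability is at most $\{O(t_0)\}^{n-1}$, and $t_0\asymp d^{-2/5}$. ∎

## 4 Some Results for Random Data

We compute the center as follows. Starting from $\boldsymbol q=\mathbf 1$, perform $\lceil L^2/\gamma\rceil$ steps of

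$$\log q_i\leftarrow\log q_i+\gamma-P_{ii}(\boldsymbol q),\tag{14}$$

and then the same number of steps of

$$\log q_i\leftarrow\log q_i+\gamma-P_{ii}(\boldsymbol q)-\frac cb\Big(p_i-\frac1n\Big).\tag{15}$$

All coordinates are updated simultaneously, and $\hat{\boldsymbol q}$ is the final value. Each step takes $O(nd^2)$ operations, so the total cost is $O(n^2d\log^2n)$. It is paid once per data set.

The fixed points of (14) give the weights of Tyler's (1987) estimator for the vectors $\boldsymbol z_i$. The use of an expansion property to prove fast convergence to such weights goes back to work such as Franks and Moitra (2020). We give a direct argument for the present case.

**Theorem 2.** *Fix $\nu>0$, $\gamma_0<1$ and $\nu_0\in(0,\infty]$. Suppose that the data are iid $t_d(\nu_0,\boldsymbol\mu_0,\boldsymbol\Sigma_0)$, where $\nu_0=\infty$ stands for the normal distribution, and that*

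$$(\log n)^{\max(C_0,\,40/\nu_0)}\le d\le\gamma_0n.$$

*Then the vector $\hat{\boldsymbol q}$ computed from (14) and (15) is a regular center with probability tending to one as $n\to\infty$, uniformly in $d$, $\boldsymbol\mu_0$ and $\boldsymbol\Sigma_0$.*

*Proof.* In this proof, constants may also depend on $\nu_0$. Let $\boldsymbol q^0$ be the latent weights that generated the data, with $\boldsymbol q^0=\mathbf 1$ in the normal case, and let $\boldsymbol p^0=\boldsymbol q^0/q^0_\cdot$. Write $\mathrm{osc}(\boldsymbol x)=\max_i x_i-\min_i x_i$.

With probability tending to one,

$$\max_ip_i^0=O(L/n),\qquad\mathrm{osc}(\log\boldsymbol q^0)=O(L),\qquad\#\{i:p_i^0<2k^{-1/4}/n\}\le n/L^4.\tag{16}$$

This is immediate in the normal case. Otherwise, $q^0_\cdot/n\to1$ in probability, and the first two statements follow from the tails of the gamma distribution. The third follows from Markov's inequality, because $\Pr(q_1^0<4k^{-1/4})=O(k^{-\nu_0/8})=O(L^{-5})$. We condition on a $\boldsymbol q^0$ that satisfies (16).

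We first describe $\boldsymbol P^0=\boldsymbol P(\boldsymbol q^0)$. It projects onto the span of $\boldsymbol s=(\sqrt{p_i^0})_i$ and $d$ independent standard normal vectors in $\mathbb R^n$. Thus $\boldsymbol P^0=\boldsymbol s\boldsymbol s^\top+\boldsymbol\Pi$, where $\boldsymbol\Pi$ is a uniformly distributed projection of rank $d$ in $\boldsymbol s^\perp$. By rotational invariance,

$$\boldsymbol\Pi\boldsymbol e_i=\beta(\boldsymbol e_i-s_i\boldsymbol s)+\sqrt{\beta(1-\beta)(1-p_i^0)}\;\boldsymbol\omega,$$

where $\beta\sim\mathrm{Beta}(d/2,(n-1-d)/2)$ and $\boldsymbol\omega$ is uniform on the unit sphere of $\{\boldsymbol e_i,\boldsymbol s\}^\perp$.

Generate $\boldsymbol\omega$ by projecting a standard normal vector $\boldsymbol\zeta$ onto this subspace and normalizing. Normal and chi-square tail bounds, together with $\max_js_j=O(\sqrt{L/n})$, show that with probability $1-O(n^{-2})$ we have $\beta=\gamma\{1+O(\sqrt{L/k})\}$ and

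$$P^0_{ij}=\sqrt{\gamma(1-\gamma)/n}\,\big[\{1+o(1)\}\zeta_j+o(1)\big]\qquad\text{uniformly in }j\ne i.$$

Apply Hoeffding's inequality to the number of small $|\zeta_j|$, and take a union bound over $i$. We find a constant $\kappa>0$ such that, with probability tending to one, every row satisfies

$$\begin{gathered}|P_{ii}^0-\gamma|=O\big(\gamma\sqrt{L/k}\big),\qquad\max_{j\ne i}(P_{ij}^0)^2=O(L\gamma/n),\\\#\{j\ne i:(P^0_{ij})^2<4\kappa\gamma/n\}\le n/20.\end{gathered}\tag{17}$$

The rest of the argument is deterministic. Suppose that $q_i=q_i^0e^{x_i}$ with $\mathrm{osc}(\boldsymbol x)\le t\le1$. After rescaling $\boldsymbol q$, we may assume that $\max_i|x_i|\le t$. Factor $P^0_{ij}=\boldsymbol u_i^\top\boldsymbol u_j$ as in Lemma 1. Then

$$P_{ij}(\boldsymbol q)=e^{(x_i+x_j)/2}\,\boldsymbol u_i^\top\Big(\sum_le^{x_l}\boldsymbol u_l\boldsymbol u_l^\top\Big)^{-1}\boldsymbol u_j,$$

and the inverse matrix is within $O(t)$ of the identity in norm. Hence

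$$|P_{ij}(\boldsymbol q)-P_{ij}^0|=O(t\gamma),\qquad\sum_j\{P_{ij}(\boldsymbol q)-P^0_{ij}\}^2=O(t^2\gamma).\tag{18}$$

For a sufficiently small constant $t_1$, let $\mathcal K$ be the convex set of vectors $\log\boldsymbol q$ with $\mathrm{osc}(\log\boldsymbol q-\log\boldsymbol q^0)\le t_1$. By (17) and (18), on $\mathcal K$ each row of $\boldsymbol P(\boldsymbol q)$ has at most $n/10$ off-diagonal entries whose square is less than $\kappa\gamma/n$.

The Jacobian of (14), as a map of $\log\boldsymbol q$, has entries $\{1-P_{ii}(\boldsymbol q)\}\mathbb 1\{i=j\}+P_{ij}(\boldsymbol q)^2$. It is a stochastic matrix. Every stochastic matrix $\boldsymbol A$ satisfies Dobrushin's inequality

$$\mathrm{osc}(\boldsymbol A\boldsymbol x)\le\Big\{1-\min_{i,i'}\sum_j\min(A_{ij},A_{i'j})\Big\}\mathrm{osc}(\boldsymbol x).$$

So (14) never increases distances measured by osc, and on $\mathcal K$ it contracts them by the factor $1-\kappa\gamma/2$. The extra term in (15) has size and Lipschitz constant $O(L/n)=o(\gamma)$ on $\mathcal K$.

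Both maps therefore contract by the factor $1-\kappa\gamma/4$ on $\mathcal K$, and both move $\log\boldsymbol q^0$ by $O(\gamma\sqrt{L/k})$. It follows that each maps $\mathcal K$ into itself and has a fixed point, modulo constant vectors, within $O(\sqrt{L/k})$ of $\log\boldsymbol q^0$.

By (16), the starting point is at distance $O(L)$ from the fixed point of (14). As long as this distance exceeds $t_1/2$, the segment joining the current point to the fixed point has a piece of length $t_1/2$ in $\mathcal K$. Each step then reduces the distance by at least $\kappa\gamma t_1/8$. So the first stage ends in $\mathcal K$, and the second ends within $O(e^{-\kappa L^2/4})$ of the fixed point of (15).

The increment in (15) equals $-\{bP_{ii}(\boldsymbol q)+cp_i-a\}/b$, and its coordinates sum to zero. At $\hat{\boldsymbol q}$ its oscillation is $O(e^{-\kappa L^2/4})$, which gives (R1). Finally, $\mathrm{osc}(\log\hat{\boldsymbol q}-\log\boldsymbol q^0)=O(\sqrt{L/k})$. Thus (R2) follows from (17) and (18), and (R3) follows from (16). ∎

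The distributional assumption in Theorem 2 is used only to show that the check succeeds. Within the range of Theorem 1, the draws are exact for every data set that passes it. If the check fails, the user knows this before sampling and can, for data in general position, fall back on the sampler of Marchev and Hobert (2008).

## 5 Concluding Remarks

High dimension does not by itself prevent efficient rejection sampling from the t posterior. In the range (8), and for data with a regular center, the latent weights interact weakly enough that almost every candidate can be accepted. This holds for every fixed $\nu>0$. As a by-product, the computable number $B$ equals $\int\psi$ up to a factor $1+O(d^{-1/11})$. Since $\int\psi$ is an explicit multiple of the marginal likelihood, the latter is obtained to the same relative accuracy without simulation.

The results are asymptotic. We have not evaluated $C_0$ or $n_0$, and the values implied by our proofs are far too large to certify the bound $B$ at practical sample sizes. Doing so would require sharper numerical versions of Lemmas 1 and 4. The theorems also do not cover bounded $d$, the case $d/n\to1$, or unknown $\nu$.

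## Appendix

We verify the operation count in Theorem 1.

Compute $\boldsymbol P$, $\boldsymbol J$ and a factorization $\boldsymbol I-\boldsymbol J=\boldsymbol T\boldsymbol T^\top$ with $\boldsymbol T$ upper triangular. The trailing blocks of $\boldsymbol T$ factor all the matrices $\boldsymbol H_j$, so $\boldsymbol H_j^{-1}$ can be applied to a vector in $O(n^2)$ operations. Each $Z_j^*$ is a sum of $O(n^2)$ terms. Hence $B$ is found in $O(n^3)$ operations.

During a trial, keep track of $\boldsymbol G$, $\log|\boldsymbol I+\boldsymbol D\boldsymbol P^\circ|$, $\sum\hat p_i\delta_i$ and $\sum\xi_i$ at the current point $\boldsymbol\xi^{(j-1)}$. Giving the $j$th diagonal entry of $\boldsymbol D$ the value $s$ adds $\log(1+sG_{jj})$ to the log determinant and replaces $\boldsymbol G$ by

$$\boldsymbol G-\frac s{1+sG_{jj}}\,\boldsymbol G\boldsymbol e_j\boldsymbol e_j^\top\boldsymbol G .$$

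As a function of $s$, the vector $\boldsymbol g_j$ is therefore a linear combination of the four fixed vectors $(G_{ii})_{i>j}$, $(G_{ij}^2)_{i>j}$, $(\hat p_i)_{i>j}$ and $\mathbf 1$. Its coefficients can be computed in $O(1)$ operations.

Apply $\boldsymbol H_j^{-1}$ to these four vectors and store the inner products needed in (6). After that, $U_j^+$ can be evaluated at each grid point in $O(1)$ operations. Constructing $\phi_j$, drawing $x_j$ and updating $\boldsymbol G$ thus take $O(n^2)$ operations, and step 1 takes $O(n^3)$. Steps 2 and 3 take $O(nd^2)$.
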